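# Optimal Dimension-Free Margin Bounds via PAC-Bayes and Heavy-Tailed Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Using Laplace distributions in place of Gaussians in a PAC-Bayes bound reduces the regularizer from the squared norm to a Huber function. We determine how much further it can be reduced, for inputs in the Euclidean unit ball and bounds that hold in every dimension. We prove a margin bound governed by $\sum_k\min(\mu_k^2,1)$ and $\sum_k\ln(1+\mu_k^2)$, which implies the best known norm-based bound. It is tight up to universal constants on the rearrangements of every weight vector, provided the first sum exceeds a constant, the sample size exceeds a constant times the second, and the margin error is at most one half. For zero margin error and growing sample size we find the exact leading constant, which is a bin covering number. Finally, the Huber function is optimal up to constants among convex complexity measures, and among convex regularizers invariant to permutations and sign changes.

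## 1 Introduction

PAC-Bayes analysis turns a distribution over weights into a regularizer. Gaussian distributions yield $\|\mu\|_2^2$ [14]. Noy and Crammer [18] used Laplace distributions. For a centered prior and a posterior of unit scale, their Lemma 2 gives the divergence

$$H(\mu)=\sum_k\left(|\mu_k|+e^{-|\mu_k|}-1\right).$$

This Huber-like function regularizes their convex program RobuCoP. It is smaller than the squared norm, and the saving costs no factor of the dimension. We ask where such savings end.

The answer involves two other functions,

$$A(\mu)=\sum_k\min(\mu_k^2,1),\qquad G(\mu)=\sum_k\ln(1+\mu_k^2).$$

For a vector with $s$ nonzero entries of size $t\ge1$, the quantities $\|\mu\|_2^2$, $H$, $G$ and $A$ are of order $st^2$, $st$, $s\ln(1+t^2)$ and $s$.

We make three contributions.

- **The optimal bound.** We prove a margin bound in terms of $A$ and $G$ (Theorem 4). It implies the bound of Larsen and Schalburg [15], and its complexity term can be exponentially smaller. It is tight on the rearrangements of each vector with $A$ above a constant, for sample size $m\ge CG$ and margin error at most $1/2$ (Theorem 6).
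- **The exact constant.** Fix a vector and let $m\to\infty$. The worst error of a rearrangement with unit margin on the whole sample is $(\beta+o(1))\ln m/m$ for an explicit integer $\beta$. For the Euclidean ball of radius $R\ge1$ the constant is $\lfloor(R-1)^2\rfloor$ (Theorem 7).
- **The limit of convexity.** Up to constants, no convex complexity measure is below $H$ on all rearrangements of a vector (Theorem 8). At constant accuracy, learners with invariant convex regularizers need order $H$ examples, whatever their loss and tuning, whereas unrestricted learners need order $G$ (Corollary 10).

All inputs have Euclidean norm at most one. Our lower bounds may choose the dimension, so they do not exclude better bounds in low dimension.

## 2 Problem Setting

An example is an input in the Euclidean unit ball of $\mathbb R^d$ with a label in $\{\pm1\}$. Margins depend only on their product, which we denote by $x$. The sample $S$ consists of $m$ independent draws from a distribution $D$, and $\mathrm E_D,\mathrm E_S$ denote the true and empirical averages. The error and the margin error of $\mu\in\mathbb R^d$ are

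$$\mathrm{err}(\mu)=\Pr_D(\mu\cdot x\le0),\qquad \hat\tau(\mu)=\Pr_S(\mu\cdot x<1).$$

A *rearrangement* of $\mu$ is a vector, in any dimension, whose nonzero entries have the same multiset of absolute values. We write $\mu_I$ for the entries indexed by $I$, and $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive universal constants that may change between occurrences. Comparing coordinates gives

$$A\ln2\le G,\qquad \max(A,G)\le\min(eH,\|\mu\|^2),\qquad H\le\sum_k\min(\mu_k^2,|\mu_k|).\tag{1}$$

For a loss $f(\omega,x)\in[0,1]$, let $f_Q(x)=\mathrm E_{\omega\sim Q}f(\omega,x)$. We use the following form of Catoni's bound.

**Theorem 1 ([4])** *Fix a prior $P$ and $\lambda\in(0,1]$. With probability at least $1-\delta$, every posterior $Q$ satisfies*

$$\mathrm E_Df_Q\le(1+\lambda)\mathrm E_Sf_Q+\frac{2\left(\mathrm{KL}(Q\|P)+\ln(1/\delta)\right)}{\lambda m}.$$

Fix $\theta\in(0,1]$. For each integer $j\ge1$, apply the theorem with failure probability $2^{-j}\delta$ and $\lambda^2=\min\{1,(j+\ln(1/\delta))/(\theta m)\}$. Given $Q$, use the $j$ with $j-1\le\mathrm{KL}(Q\|P)<j$. Then, with probability at least $1-\delta$, every $Q$ with $\mathrm E_Sf_Q\le\theta$ satisfies

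$$(\mathrm E_D-\mathrm E_S)f_Q\le C\left(\sqrt{\frac{\theta\kappa}{m}}+\frac\kappa m\right),\qquad\kappa=\mathrm{KL}(Q\|P)+\ln\frac e\delta.\tag{2}$$

For $\theta=1$ the term $\kappa/m$ can be dropped, since the left side is at most one.

## 3 A Heavy-Tailed Bound

Let $h(z)=\frac2\pi(1+z^2)^{-2}$. For an integer $L\ge1$, let $g$ be the centered Gaussian density of variance $1/(512L)$, and set

$$p_L=(1-e^{-L})g+e^{-L}h.$$

The Gaussian component keeps margins accurate, and the heavy component makes large weights cheap. We write the divergence of two random vectors for the divergence of their laws. The proofs of all remaining statements are in the appendices.

**Lemma 2** *Let $T$ and $Z$ have independent coordinates with densities $h$ and $p_L$, respectively. For every $\mu$ and every $\|x\|\le1$:*

*(a) $\mathrm E(T\cdot x)^2\le1$ and $\mathrm{KL}(\mu+T\,\|\,T)\le2G(\mu)$.*

*(b) $\Pr(|Z\cdot x|\ge1/8)\le Ce^{-L}$ and $\mathrm{KL}(\mu+Z\,\|\,Z)\le C(LA(\mu)+G(\mu))$.*

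Taking $L$ of order $\ln m$ already gives a margin bound, but with an unnecessary logarithm. The next lemma removes it.

**Lemma 3** *Let $r(z,x)$ be twice differentiable in $z$, with $|r|\le1$ and $|\partial_z^2r|\le1$. With probability at least $1-\delta$, every $\mu$ satisfies*

$$(\mathrm E_D-\mathrm E_S)\,r(\mu\cdot x,x)\le C\sqrt{\frac{G(\mu)+\ln(e/\delta)}m}.$$

For $\mu\ne0$ and $\tau\in[0,1]$, with $A=A(\mu)$ and $G=G(\mu)$, define

$$\Psi_m(\mu,\tau)=\sqrt{\frac{\tau\left(A\ln(e/\tau)+G\right)}m}+\frac{A\ln(e+m/A)+G}m,$$

where the first term is zero at $\tau=0$.

**Theorem 4** *For every $d$, $D$ and $m$, with probability at least $1-\delta$, every $\mu\neq0$ satisfies, with $\tau=\hat\tau(\mu)$,*

$$\mathrm{err}(\mu)\le\tau+C\left(\Psi_m(\mu,\tau)+\sqrt{\frac{\tau\ln(1/\delta)}m}+\frac{\ln(1/\delta)}m\right).$$

The bound increases with $A$ and $G$. By (1), both may be replaced by $\|\mu\|^2$, which recovers the bound of [15].

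## 4 Lower Bounds

### 4.1 Tightness on Rearrangements

We first show that the logarithmic charge for a large weight is necessary.

**Lemma 5** *For every $\mu$ there are $n\ge(G(\mu)-1)/2$ points $x_1,\dots,x_n$ in the unit ball of some $\mathbb R^d$ with the following property. For each $\epsilon\in\{\pm1\}^n$, some rearrangement $\mu'$ satisfies $\mu'\cdot x_i=\epsilon_i$ for all $i$.*

**Theorem 6** *Let $A(\mu)\ge C$, $m\ge CG(\mu)$ and $\tau\in[0,1/2]$. There are $d$ and $D$ such that, with probability at least $1/2$, some rearrangement $\mu'$ of $\mu$ satisfies*

$$\hat\tau(\mu')\le\tau,\qquad\mathrm{err}(\mu')\ge\hat\tau(\mu')+c\,\Psi_m(\mu,\tau).$$

In this range, even knowing all the magnitudes $|\mu_k|$ permits no better dimension-free bound than knowing $A$ and $G$.

### 4.2 The Exact Constant

For $\mu\ne0$, let $\beta(\mu)$ be the largest $b\ge1$ for which the support of $\mu$ contains disjoint nonempty sets $I_0,\dots,I_b$ with

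$$\frac1{\|\mu_{I_0}\|^2}+\frac1{\|\mu_{I_j}\|^2}\le1,\qquad j=1,\dots,b.\tag{3}$$

Set $\beta(\mu)=0$ if there is no such $b$. For fixed $I_0$, this is the bin covering problem [2] with item sizes $\mu_k^2$.

For a class $\mathcal W$, let $W_m$ be the supremum of $\mathrm{err}(w)$ over all $w\in\mathcal W\cap\mathbb R^d$ with $\hat\tau(w)=0$. Set $W_m=0$ if there is no such $w$.

**Theorem 7** *Let $\mathcal W$ and $\beta$ be either*

*(i) the rearrangements of a fixed $\mu\neq0$, with $\beta=\beta(\mu)$; or*

*(ii) the vectors of norm at most a fixed $R\ge1$, with $\beta=\lfloor(R-1)^2\rfloor$.*

*Then for every $\varepsilon>0$, as $m\to\infty$,*

$$\sup_{d,D}\Pr\left(W_m>(\beta+\varepsilon)\frac{\ln m}m\right)\to0,\qquad\sup_{d,D}\Pr\left(W_m\ge(\beta-\varepsilon)\frac{\ln m}m\right)\to1.$$

For unit weight vectors and margin $\gamma$, the constant in (ii) is $\lfloor(1/\gamma-1)^2\rfloor$. In particular, the order $\ln m/m$ occurs exactly when $\gamma\le1/2$.

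## 5 Convexity

The function $G$ is not convex. Under convexity, the function of [18] is already optimal. Call a family $F_d:\mathbb R^d\to[0,\infty)$ *valid* if, for all $d,D,m$, with probability at least $3/4$, every $\mu$ with $\hat\tau(\mu)=0$ has $\mathrm{err}(\mu)\le\sqrt{F_d(\mu)/m}$.

**Theorem 8** *The family $CH$ is valid. Conversely, let $F_d$ be any valid family of convex functions. Every $\mu$ with $H(\mu)\ge C$ has a rearrangement $\mu'$, in some dimension $d$, with $F_d(\mu')\ge cH(\mu)$.*

The same barrier holds for the errors of actual algorithms. Call $\hat w$ a *regularized solution* if it attains a finite minimum of

$$\mathcal L(w\cdot x_1,\dots,w\cdot x_m)+\mathcal R(w).$$

Here $\mathcal L:\mathbb R^m\to\mathbb R\cup\{\infty\}$ is arbitrary. The regularizer $\mathcal R:\mathbb R^d\to\mathbb R$ is convex, invariant to permutations and sign changes, and uniquely minimized at zero. Both functions may be chosen after seeing the sample. This covers the iterates of RobuCoP, and also $\ell_1$, $\ell_2$ and elastic-net regularization with any loss and any positive regularization weight.

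**Theorem 9** *Let $B=\sum_{k:|\mu_k|\ge1}|\mu_k|$ and $m\le cB$. After padding $\mu$ with zeros, there is a distribution with $\mu\cdot x=1$ almost surely such that, with probability at least $3/4$, every regularized solution satisfies*

$$\mathrm{err}(\hat w)\ge\frac12-C\sqrt{\frac mB}.$$

**Corollary 10** *Let $G(\mu)\ge C$. Consider all distributions, in all dimensions, on which some rearrangement of $\mu$ has margin at least one almost surely. The number of examples needed for error at most $1/4$ with probability at least $3/4$ is $\Theta(G(\mu))$ for the best learner. It is $\Theta(H(\mu))$ for the best learner that outputs regularized solutions.*

## 6 Related Work

Larsen and Schalburg [15] proved the margin bound that is tight as a function of $\|\mu\|$, matching lower bounds of Grønlund, Kamma and Larsen [9]. We take from [15] the idea of splitting the loss into a randomized part and a small smooth remainder. Lower bounds built from a shared direction and rarely seen private directions appear in [9]. More recently, Hanneke and Kontorovich [10] studied the hard-margin SVM solution, and Alon et al. [1] studied nets and uniform convergence with margins. We know of no earlier bound that is tight on the rearrangements of each vector, nor of an earlier determination of the constants in Theorem 7.

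The density $h$ is the sparsity prior of Dalalyan and Tsybakov [5]. Logarithmic penalties arising from such priors occur in their regression bounds and in the regret bounds of Gerchinovitz [7]. The mixture $p_L$ has the familiar spike-and-slab form. Chaining of PAC-Bayes bounds goes back to Audibert and Bousquet [3].

Lemma 5 adapts the standard way of shattering $n$ points with $2^n$ coordinates. The proof of Theorem 7 uses perceptron-style compression [8] and a long second sample, as in the theory of $\varepsilon$-nets [13]. Its exact constant comes from separating compression steps that cost $\ln m$ from steps that cost only $O(\ln\ln m)$. Theorem 9 is in the spirit of Ng's lower bound for rotation-invariant learners [17], and uses Kashin representations [16].

## 7 Summary

For dimension-free margin bounds, the passage from the squared norm to the Huber function exhausts what convexity allows. Without convexity one can continue to $A$ and $G$, and no further. Our learner attaining $G$ solves a non-convex program, and we make no claim about its running time.

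## A Proof of Lemma 2

**Proof:** Divergences add over coordinates, so we bound them for a scalar shift $t$, denoted by a superscript.

The density $h$ is symmetric with variance one, which gives the moment bound in (a). For $Y\sim h$, Jensen's inequality and symmetry give

$$\mathrm{KL}(h^t\|h)=2\,\mathrm E\ln\frac{1+(Y+t)^2}{1+Y^2}\le2\ln\left(1+\mathrm E\frac{2tY+t^2}{1+Y^2}\right)\le2\ln(1+t^2).$$

For (b), split $Z\cdot x$ according to the mixture component of each coordinate. Given the components, the Gaussian part has variance at most $1/(512L)$. Its absolute value reaches $1/16$ with probability at most $2e^{-L}$. The heavy part is centered with variance at most $e^{-L}$. By Chebyshev's inequality, its absolute value reaches $1/16$ with probability at most $256e^{-L}$.

For $|t|\le1$, joint convexity of the divergence gives

$$\mathrm{KL}(p_L^t\|p_L)\le\mathrm{KL}(g^t\|g)+\mathrm{KL}(h^t\|h)\le(256L+2)t^2.$$

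For $|t|>1$, we use $p_L\ge e^{-L}h$ and convexity in the first argument:

$$\mathrm{KL}(p_L^t\|p_L)\le L+\mathrm{KL}(g^t\|h)+\mathrm{KL}(h^t\|h).$$

The Gaussian entropy formula and Jensen's inequality give $\mathrm{KL}(g^t\|h)\le C+\frac12\ln L+2\ln(2+t^2)$. The total is at most $C(L+\ln(1+t^2))$. ■

## B Proof of Lemma 3

**Proof:** Let $T_0,T_1,\dots$ be independent copies of $T$. Define

$$N_j=\sum_{i\ge j}2^{-i}T_i,\qquad r_j(\mu,x)=\mathrm E\,r((\mu+N_j)\cdot x,x).$$

For a centered variable $Y$, Taylor's formula gives $|\mathrm E\,r(z+Y,x)-r(z,x)|\le\mathrm EY^2/2$. Hence $r_j(\mu,x)\to r(\mu\cdot x,x)$ uniformly. For the same reason, the function

$$f_j(\omega,x)=r(\omega\cdot x,x)-\mathrm E\,r((\omega+2^{-j}T_j)\cdot x,x)$$

satisfies $|f_j|\le4^{-j}$. Since $r_{j+1}-r_j=\mathrm Ef_j(\mu+N_{j+1},x)$,

$$r(\mu\cdot x,x)=r_0(\mu,x)+\sum_{j\ge0}\mathrm Ef_j(\mu+N_{j+1},x).$$

Each term averages a loss that does not depend on $\mu$ over a shifted prior. Adding independent noise cannot increase a divergence, so Lemma 2 gives

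$$\mathrm{KL}(\mu+N_j\|N_j)\le2G(2^j\mu)\le2\cdot4^jG(\mu).$$

Rescale each loss to $[0,1]$ and apply (2) with $\theta=1$. Use failure probability $\delta/2$ for the first term and $2^{-j-2}\delta$ for $f_j$. The total deviation is at most

$$C\sqrt{\frac{G+\ln(e/\delta)}m}+C\sum_{j\ge0}4^{-j}\sqrt{\frac{4^{j+1}G+j+\ln(e/\delta)}m}\le C\sqrt{\frac{G+\ln(e/\delta)}m}.\qquad■$$

## C Proof of Theorem 4

**Proof:** If $A<1$, then $\|\mu\|<1$ and $\tau=1$. If $A>m$, then $\Psi_m>1$. We may therefore assume $1\le A\le m$.

Fix two smooth functions $\psi,\chi:\mathbb R\to[0,1]$. The function $\psi$ equals one on $(-\infty,3/8]$ and zero on $[5/8,\infty)$. The function $\chi$ equals zero on $[1/4,3/4]$ and one outside $(0,1)$. For each $L$, with $Z$ as in Lemma 2, put

$$\Phi_L(z,x)=\mathrm E\,\psi(z+Z\cdot x),\qquad r_L(z,x)=\chi(z)\left(\psi(z)-\Phi_L(z,x)\right).$$

The sum $\Phi_L+r_L=(1-\chi)\Phi_L+\chi\psi$ lies between $\mathbf 1[z\le0]$ and $\mathbf 1[z<1]$. Therefore

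$$\mathrm{err}(\mu)-\tau\le(\mathrm E_D-\mathrm E_S)\Phi_L(\mu\cdot x,x)+(\mathrm E_D-\mathrm E_S)r_L(\mu\cdot x,x).\tag{4}$$

If $z\notin(1/4,3/4)$, then $\psi$ is constant within distance $1/8$ of $z$. By Lemma 2(b), $\psi-\Phi_L$ and its first two derivatives at such $z$ are at most $Ce^{-L}$ in absolute value. Thus $|r_L|$ and $|\partial_z^2r_L|$ are everywhere at most $C_1e^{-L}$, for a universal $C_1$.

For every $L\ge1$ we apply two bounds, each with failure probability $2^{-L-1}\delta$:

- Lemma 3, for the function $e^Lr_L/C_1$.
- Inequality (2), for the loss $\psi(\omega\cdot x)$, the law of $Z$ as prior, and $\theta=\min\{1,(e+C_1)e^{-L}\}$.

Suppose they all hold. Given $\mu$, choose $L$ with

$$e^{-L}<\max(\tau,A/m)\le e^{1-L}.$$

Then $\mathrm E_S\Phi_L\le\min\{1,\tau+C_1e^{-L}\}\le\theta$, so (2) applies to the law of $\mu+Z$. Let $\kappa=LA+G+\ln(1/\delta)$. Since $A\ge1$, this absorbs the cost $O(L)$ of the union bound. By Lemma 2(b), both terms in (4) are at most

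$$C\left(\sqrt{\frac{e^{-L}\kappa}m}+\frac\kappa m\right)\le C\left(\sqrt{\frac{\tau\kappa}m}+\frac\kappa m\right),$$

where we used $e^{-L}\le\tau+\kappa/m$. Finally, substitute $L\le\ln(e/\tau)$ in the first term and $L\le\ln(em/A)$ in the second. ■

## D Proof of Lemma 5

**Proof:** Make each entry with $|\mu_k|\ge1$ a block. Group the other entries greedily into blocks of squared norm in $[1,2)$. The leftover entries contribute less than one to $G$.

Consider a block of norm $t$, and let $\ell=1+\lfloor\log_2t^2\rfloor$. Its contribution to $G$ is at most $2\ell$. Place $2^{\ell-1}\le t^2$ copies $u_\epsilon$ of the block on disjoint coordinates, indexed by $\epsilon\in\{\pm1\}^\ell$ with $\epsilon_1=1$. Define

$$x_i=t^{-2}\sum_\epsilon\epsilon_iu_\epsilon,\qquad i=1,\dots,\ell.$$

Then $\|x_i\|^2=2^{\ell-1}/t^2\le1$ and $u_\epsilon\cdot x_i=\epsilon_i$. So the vectors $\pm u_\epsilon$ realize all sign patterns on these $\ell$ points.

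Use separate coordinates for different blocks, and put the leftover entries on unused coordinates. The patterns can then be chosen independently, and the total number of points is at least $(G-1)/2$. ■

## E Proof of Theorem 6

**Proof:** An *$(a,N)$-system* consists of a point $x_0$ and $a$ groups of $N$ points $x_{j,i}$, all in the unit ball, with the following property. For any selection of at most one point per group, some rearrangement of $\mu$ has margin $-1$ on the selected points and $+1$ on all the others, including $x_0$. We use an auxiliary lemma.

**Lemma 11** *Suppose there is an $(a,N)$-system with $a\ge C$ and $N\ge2$. In each case below there is a distribution under which, with probability at least $1/2$, some rearrangement has the stated properties.*

*(i) If $aN\ln N\le2m$: $\hat\tau=0$ and $\mathrm{err}\ge ca\ln N/m$.*

*(ii) If $20a\ln N/m\le\tau\le1/N$: $\hat\tau\le\tau$ and $\mathrm{err}-\hat\tau\ge c\sqrt{\tau a\ln N/m}$.*

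Lemma 5 provides a $(\lfloor G/5\rfloor,2)$-system.

There is also an $(a,N)$-system with $a=\lfloor A/7\rfloor$, for every $N$. Group entries greedily until their values $\min(\mu_k^2,1)$ sum to a number in $[5,6)$. For large $A$ this gives at least $a+1$ blocks of squared norm at least $5$. On disjoint coordinates, place one copy $u_0$ of the first block and $N$ copies $u_{j,i}$ of each of the next $a$ blocks. Set

$$x_0=\frac{u_0}{\|u_0\|^2},\qquad x_{j,i}=x_0-\frac{2u_{j,i}}{\|u_{j,i}\|^2}.$$

These points have squared norm at most $1/5+4/5$. The required rearrangement consists of $u_0$, the selected copies, and the remaining entries on unused coordinates.

Up to constants, $\Psi_m$ is the largest of

$$t_1=\frac Gm,\qquad t_2=\frac{A\ln(e+m/A)}m,\qquad t_3=\sqrt{\frac{\tau G}m},\qquad t_4=\sqrt{\frac{\tau A\ln(e/\tau)}m}.$$

It suffices to obtain each of these gaps separately, up to a constant.

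Part (i) gives $t_1$ with the first system. It gives $t_2$ with the second system and $N=\lceil\sqrt{m/a}\rceil$, because $N\ln N\le N^2/2\le2m/a$.

Now let $\tau>0$. Part (ii) gives $t_3$ with the first system, unless its lower condition on $\tau$ fails. In that case $t_3\le Ct_1$.

Part (ii) gives $t_4$ with the second system and $N=\lfloor1/\tau\rfloor$, unless $\tau<20a\ln N/m$. In that case $t_4\le Ct_2$. Indeed, if $\tau\ge A/m$, then $\ln(e/\tau)\le\ln(em/A)$ and $\tau\le Ct_2$. If $\tau<A/m$, monotonicity of $\tau\ln(e/\tau)$ gives $t_4^2\le(A/m)^2\ln(em/A)$. ■

## F Proof of Lemma 11

**Proof:** Give each $x_{j,i}$ mass $p\le1/(aN)$, and give the remaining mass to $x_0$. Call $x_{j,i}$ *light* if it is drawn at most $mp-\Delta$ times. We choose $p$ and $\Delta$ so that this has probability at least $e^{-27}/N$.

In case (i), take $mp=\Delta=\frac12\ln N$. The probability is $(1-p)^m\ge e^{-2mp}=1/N$.

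In case (ii), take $p=\tau/a$ and $\Delta^2=mp(3+\frac19\ln N)$. The assumption gives $\Delta\le mp/2$. We apply the reverse Chernoff bound [12]: if $p,\epsilon\in(0,1/2]$ and $\epsilon^2mp\ge3$, then

$$\Pr\left(\mathrm{Bin}(m,p)\le(1-\epsilon)mp\right)\ge e^{-9\epsilon^2mp}.$$

With $\epsilon=\Delta/(mp)$, the right side is $e^{-27}/N$.

Multinomial counts are negatively associated [11]: functions of disjoint sets of counts that are monotone in the same direction have nonpositive covariance. Hence each group contains a light point with probability at least $1-(1-e^{-27}/N)^N\ge c$. Moreover, the number $X$ of such groups has $\mathrm{Var}X\le\mathrm EX$. For large $a$, Chebyshev's inequality gives $X\ge ca/2$ with probability at least $1/2$.

Select one light point from each of these groups. The corresponding rearrangement has error $Xp$ and margin error at most $X(p-\Delta/m)$. Both claims follow. ■

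## G Proof of Theorem 7

**Proof:** *Lower bound.* We may assume $\beta\ge1$. In case (ii), the vector with one entry $\sqrt R$ and $\beta$ entries $\sqrt{R/(R-1)}$ has norm at most $R$ and satisfies (3) with singletons. So it suffices to treat sets $I_0,\dots,I_\beta$ satisfying (3).

Fix $0<\alpha<\alpha'<1$. On disjoint coordinates, place one copy $u_0$ of $\mu_{I_0}$ and $\lceil m^{\alpha'}\rceil$ copies $u_{j,i}$ of each $\mu_{I_j}$. Let

$$x_0=\frac{u_0}{\|u_0\|^2},\qquad x_{j,i}=x_0-\frac{u_{j,i}}{\|u_{j,i}\|^2}.$$

By (3), these points lie in the unit ball. Give each $x_{j,i}$ mass $\alpha\ln m/m$, and give the remaining $1-o(1)$ to $x_0$.

Each $x_{j,i}$ is unseen with probability $m^{-\alpha+o(1)}$. By negative association, with probability tending to one, every $j$ has an unseen point. Place block $j$ on the corresponding copy, block $0$ on $u_0$, and any other entries on unused coordinates. This rearrangement has $\hat\tau=0$ and error $\alpha\beta\ln m/m$. Since $\alpha$ can be arbitrarily close to one, the lower bound follows.

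*Upper bound.* Put $R=\|\mu\|$ in case (i). Fix a large integer $K$ and a small $\eta\in(0,1/4)$, both independent of $m$, $d$ and $D$. Draw a sequence $U$ of $Km$ examples, and let the training sample be a uniformly random set of $m$ of its positions.

Fix $w\in\mathcal W$ with $\hat\tau(w)=0$. We build an approximation $v$ of $w$, starting from zero, by *revealing* points $x$ of $U$.

- In case (i), revealing $x$ copies into $v$ every coordinate $w_k$ with $|x_k|>\eta/(2\|\mu\|_1)$. There are at most $4\|\mu\|_1^2/\eta^2$ such coordinates.
- In case (ii), if the $i$-th revealed point is outside the span of the earlier ones, let $e_i$ be its Gram-Schmidt unit vector. Add $a_ie_i$ to $v$, where $a_i$ is $w\cdot e_i$ rounded toward zero to a multiple of $2^{-i-1}\eta$. Otherwise leave $v$ unchanged.

In both cases the increments of $v$ are pairwise orthogonal, $\|v\|\le R$, and after revealing $x$ we have

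$$|(w-v)\cdot x|\le\eta/2.\tag{5}$$

Say that $x$ *violates* $v$ if $v\cdot x<1-\eta$. Let $V(v)$ be the positions of the first $q=\lceil\ln^2m\rceil$ violators in $U$, or of all violators if there are fewer. We repeat the following steps while possible.

- **Cheap step.** If $V(v)$ contains a training point, reveal one. Let $v_0$ be the approximation at the first time no cheap step is available.
- **Costly step.** If no cheap step is available, reveal a point of $U$ that has $w\cdot x\le0$ and violates neither $v$ nor $v_0$.

By (5), every step changes $v\cdot x$ by at least $\eta/2$. Orthogonality therefore bounds the number of steps by $J=\lceil4R^2/\eta^2\rceil$.

There are at most $\beta$ costly steps. To see this, let $u$ be the increment of such a step. Then $u\cdot x\le-(1-2\eta)$, $v_0\cdot x\ge1-\eta$ and $u\perp v_0$. Bessel's inequality gives

$$(1-2\eta)^2\left(\|v_0\|^{-2}+\|u\|^{-2}\right)\le1.\tag{6}$$

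In case (i), $v_0$ and the costly increments are disjoint parts of $w$. Their norms have finitely many possible values, so for small $\eta$, (6) implies (3).

In case (ii), suppose there is a costly step. Let $\rho=1/(1-2\eta)$ and $a=\rho^2\|v_0\|^2$. By (6), $a>1$ and $\rho^2\|u\|^2\ge a/(a-1)$. Thus the number of costly steps is at most

$$(\rho^2R^2-a)(1-1/a)\le(\rho R-1)^2.$$

For small $\eta$ this is less than $\beta+1$.

Next we count the possible approximations. Given the earlier steps and the revealed point, a step has at most $M$ outcomes, where $M$ depends only on $\mathcal W$ and $\eta$. A cheap step chooses among at most $q$ positions, determined by $v$ and $U$. A costly step chooses among $Km$ positions. Hence the final $v$ lies in a family of size at most

$$(J+1)(2qM)^J(Km)^\beta=m^{\beta+o(1)},$$

and $v_0$ lies in a family of size $m^{o(1)}$. Both families depend only on $U$, and not on $w$ or on the training positions.

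Condition on $U$. A fixed set of $j$ positions avoids the training sample with probability at most $e^{-j/K}$. Both $V(v)$ and $V(v_0)$ avoid it. By a union bound over the two families, with probability $1-o(1)$, simultaneously for all $w$ as above,

$$|V(v)|\le K(\beta+\varepsilon/3)\ln m,\qquad|V(v_0)|\le K(\varepsilon/3)\ln m.$$

For large $m$ both numbers are below $q$, so these sets contain all the violators. At termination, every error of $w$ in $U$ violates $v$ or $v_0$. Thus $w$ makes at most $K(\beta+2\varepsilon/3)\ln m$ errors in $U$.

Finally, suppose $W_m>(\beta+\varepsilon)\ln m/m$, and choose a witness $w$ from the training sample alone. The other $(K-1)m$ examples are independent of it. By Chebyshev's inequality, with conditional probability $1-o(1)$ it makes at least $(K-2)(\beta+\varepsilon)\ln m$ errors on them. For large $K$ this exceeds the previous bound. So the supposed event has probability $o(1)$, uniformly in $d$ and $D$. ■

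## H Proof of Theorem 8

**Proof:** If $\hat\tau(\mu)=0$, then $A\ge1$. Theorem 4 with $\delta=1/4$ and (1) give

$$\mathrm{err}(\mu)\le\min\left\{1,\;C\frac Hm\ln\left(e+\frac mH\right)\right\}\le\sqrt{CH/m}.$$

For the converse, form $\nu$ by splitting each entry with $|\mu_k|>1$ into $\lceil|\mu_k|\rceil$ equal parts. By (1), $A(\nu)\ge H(\mu)/2$. Every rearrangement of $\nu$ is an average of rearrangements of $\mu$ in the same dimension. Indeed, place each $|\mu_k|$ at the location of a uniformly chosen one of its parts, with the sign of that part.

Apply Theorem 6 to $\nu$, with $\tau=0$ and $m=\lceil CG(\nu)\rceil$. With probability at least $1/2$, some rearrangement $\nu'$ has zero margin error and error at least $c$. This event intersects the event in the definition of validity. Hence some $\nu'$ satisfies

$$F_d(\nu')\ge c^2m\ge cH(\mu).$$

By convexity, so does one of the rearrangements of $\mu$ that average to $\nu'$. ■

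## I Proof of Theorem 9

**Proof:** We may assume $\mu\ge0$. Let $I=\{k:\mu_k\ge1\}$ and $s=|I|\le B$. Set $n=C_0m\le B$ for a large universal integer $C_0$, and $b=\lfloor B/n\rfloor$, so that $B/2\le nb\le B$.

Append $n$ blocks of $b$ new coordinates. Let $E$ be the isometry that maps the $j$-th basis vector of $\mathbb R^n$ to the normalized indicator of block $j$. Draw

$$x=\frac{\mathbf 1_I}B+\frac12E\xi,$$

where $\xi$ is uniform on the unit sphere of $\mathbb R^n$. Then $\mu\cdot x=1$ and $\|x\|^2\le1/B+1/4\le1$.

For large $C_0$, an $m\times n$ standard Gaussian matrix $\Gamma$ satisfies, with probability at least $3/4$,

$$\|\Gamma^\top a\|\le2\sqrt n\,\|a\|,\qquad\|\Gamma^\top a\|_1\ge\frac n2\|a\|\qquad\text{for all }a\in\mathbb R^m.$$

These are the standard operator norm bound and the Gaussian form of Dvoretzky's theorem for $\ell_1$ [6]. They put all row norms in $[\sqrt n/2,2\sqrt n]$. Normalizing the rows gives the matrix $\Xi$ of sampled vectors $\xi_i$, with

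$$\|\Xi^\top a\|\le4\|a\|,\qquad\|\Xi^\top a\|_1\ge\frac{\sqrt n}4\|a\|.$$

By duality, every $z\in\mathbb R^m$ equals $\Xi\theta'$ for some $\theta'$ with $\|\theta'\|_\infty\le4\|z\|/\sqrt n$.

Let $\hat w$ be a regularized solution. Write $\hat w\cdot x=u+\theta\cdot\xi$, where $u=\hat w\cdot\mathbf 1_I/B$ and $\theta=E^\top\hat w/2$. If $u\le0$, the error is at least $1/2$. So assume $u>0$.

Let $z$ be the vector of training margins of $\hat w$, take $\theta'$ as above, and set $w'=2E\theta'$. This vector has the same training margins as $\hat w$. It has at most $B$ nonzero entries, each of size at most $12\|z\|/\sqrt B$.

Averaging $\hat w$ over permutations of $I$ and sign changes outside $I$ gives $(uB/s)\mathbf 1_I$. The rearrangements of this vector in $\mathbb R^d$ are the vertices of

$$\mathcal P=\{v:\|v\|_\infty\le uB/s,\ \|v\|_1\le uB\}.$$

By convexity and invariance, $\mathcal R\le\mathcal R(\hat w)$ on $\mathcal P$. If $u\ge24\|z\|/\sqrt B$, then $2w'\in\mathcal P$, and

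$$\mathcal R(w')\le\tfrac12\mathcal R(2w')+\tfrac12\mathcal R(0)<\mathcal R(\hat w).$$

This contradicts the optimality of $\hat w$. Therefore

$$u<\frac{24\|z\|}{\sqrt B}\le\frac{24\left(\sqrt m\,u+4\|\theta\|\right)}{\sqrt B}.$$

For $m\le B/48^2$ we obtain $0<u\le192\|\theta\|/\sqrt B$. A coordinate of $\xi$ is symmetric, with density at most $\sqrt n$. Hence

$$\mathrm{err}(\hat w)\ge\frac12-\frac{\sqrt n\,u}{\|\theta\|}\ge\frac12-C\sqrt{\frac mB}.\qquad■$$

## J Proof of Corollary 10

**Proof:** Minimize $G$, or respectively $H$, subject to $\hat\tau(w)=0$. The minimum is at most the value at $\mu$, so Theorem 4 and (1) give both upper bounds. The minimizer of $H$ is a regularized solution.

For the general lower bound, use the uniform distribution on the $n$ points of Lemma 5, and fix a uniformly random labeling of them. If $m\le n/10$, every learner has expected error at least $0.45$. A learner meeting the requirement has expected error at most $7/16<0.45$. So order $G$ examples are necessary.

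For regularized solutions, (1) gives $H\le A+B$. If $A\ge H/2$, then $G\ge cH$ and the general lower bound applies. Otherwise $B\ge H/2$, and Theorem 9 rules out $m\le cH$. ■
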